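# Globally Optimal Nonparametric Decentralized Detection and Sensor Selection Via Weighted Kernel: Linear Convergence and a Complexity Dichotomy

Claude

*Autonomous unpublished manuscript*

***Abstract*—Wang, Liang, Xing, and Shen learn the sensor rules, the fusion rule, and the sensor selection of a detection network by minimizing one nonconvex regularized risk. Their main theorems give convergence to critical points for real analytic losses. Here the same problem is solved globally, and its complexity is classified over weighted sums of positive definite per-sensor kernels. An explicit condition, called balance, holds for the count kernel of their paper. Under this condition, proximal gradient and Gauss-Seidel iterations converge to a global minimizer from every initial point, at a linear rate for the logistic and exponential losses. Accuracy $\epsilon$ is attainable in time polynomial in the input length and $\log(1/\epsilon)$, also for the hinge loss. Without balance, accuracy $\epsilon$ is attainable in time $2^{O(1/\sqrt\epsilon)}$ times a fixed polynomial. For the logistic and exponential losses, no unbalanced kernel admits a fully polynomial approximation scheme unless P = NP. Under the exponential time hypothesis, the exponent $1/2$ is optimal for every unbalanced kernel on one-bit messages.**

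***Index Terms*—Approximation scheme, Gauss-Seidel algorithm, global convergence, NP-hardness, risk minimization, RKHS, sensor selection.**

## I. Introduction

A decentralized detection network decides between two states of an event from quantized sensor reports [1]. When the law of the observations is unknown, the quantizers and the fusion rule must be learned from examples. Nguyen, Wainwright, and Jordan [2] cast this task as risk minimization in a reproducing kernel Hilbert space (RKHS). Wang, Liang, Xing, and Shen [3] gave each sensor a kernel weight and penalized the weights, so that the same minimization also selects sensors.

The resulting objective is nonconvex. Theorems 4 and 5 of [3] state that a gradient projection algorithm and a Gauss-Seidel algorithm converge to critical points, provided that the loss is real analytic and a Lipschitz condition holds. They give no rate and no bound on the value of the limit. Convergence to a critical point for the hinge loss is left open. We show below that criticality is a weak guarantee here: on every training set, both algorithms discard all sensors from an open set of initial points.

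In this paper, we ask when a global minimizer can be found, and at what cost.

### A. Main Contributions

1. For *balanced* kernels, which include the kernel of [3], we give proximal gradient and Gauss-Seidel iterations in new variables that converge to a **global minimizer**. No global Lipschitz condition and no condition on the data or initial point is needed. The rate is **linear** for the logistic and exponential losses (Theorem 4).
2. For balanced kernels and the hinge, logistic, or exponential loss, accuracy $\epsilon$ costs time polynomial in the input length and $\log(1/\epsilon)$. For arbitrary positive definite per-sensor kernels, we give a scheme whose cost is $2^{O(1/\sqrt\epsilon)}$ times a fixed polynomial (Theorem 5).
3. For the logistic and exponential losses, balance is the exact boundary of tractability unless P = NP. Under the exponential time hypothesis, the exponent $1/2$ cannot be lowered (Theorem 6).

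### B. Related Work on Nonconvex Risk Minimization

The closest work is [2], [3], together with that of Guo *et al.* [4], who study alternating online updates and relate their risk to the batch risk. The analysis in [3] rests on the Kurdyka-Łojasiewicz theory of [5]. Later versions of that theory remove global Lipschitz assumptions [6], [7], but still yield only critical points. Other quantizer design problems are known to be NP-hard [8], [9]. Those results do not concern the kernel objective studied here.

We use several known ideas. The elimination of kernel weights is standard in multiple kernel learning [10]. Our growth estimate follows the error bound method of Zhou and So [11] and Drusvyatskiy and Lewis [12], and the passage from growth to rates follows [13], [14]. Rounding that leaves one fractional block is a Shapley-Folkman argument [15], [16]. Smoothness and randomization have been used to sharpen such arguments in [17], [18]. The balance criterion, the branching rule of Algorithm 2, and the matching lower bound are, to our knowledge, new.

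## II. Background on Kernels

A *base kernel* $k$ is a symmetric, strictly positive definite matrix indexed by a finite set of at least two messages. Its RKHS consists of all real functions on that set, with $\|w\|^2=w^Tk^{-1}w$.

A *pair* is an ordered pair $\pi=(z,z')$ of distinct messages. Let $K_\pi$ be the corresponding $2\times2$ submatrix of $k$. For $v=(u,l)^T$, define

$$\langle v,v'\rangle_\pi=v^TK_\pi^{-1}v',\qquad h_\pi(p,q)=p^2k(z,z)-2pq\,k(z,z')+q^2k(z',z').$$

The function of least norm with $w(z)=u$ and $w(z')=l$ is $w=(k(\cdot,z),k(\cdot,z'))K_\pi^{-1}v$, and its norm is $\|v\|_\pi$. By the Cauchy-Schwarz inequality,

$$\max_{\|v\|_\pi\le1}(pu-ql)=\sqrt{h_\pi(p,q)}.\tag{1}$$

*Definition 1:* A pair $\pi^*$ is *dominant* if $h_{\pi^*}(p,q)\ge h_\pi(p,q)$ for all pairs $\pi$ and all $p,q\ge0$. A base kernel is *balanced* if it has a dominant pair.

This is easy to test, since $ap^2+2bpq+cq^2\ge0$ for all $p,q\ge0$ exactly when $a,c\ge0$ and $b\ge-\sqrt{ac}$.

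*Definition 2:* A point $(p,q)$ with $p,q>0$ is a *corner* if the pairs maximizing $h_\pi(p,q)$ give at least two different vectors $K_\pi(p,-q)^T$. The corner is *simple* if they give exactly two.

## III. Problem Formulation

### A. System Model and Notations

There are $S$ sensors and $N$ training samples $(y_i,\underline x_i)$, with $y_i\in\{-1,+1\}$ and $\underline x_i=(x_i^1,\ldots,x_i^S)$. On observing $x$ in the finite alphabet $\mathcal X_s$, sensor $s$ sends $z\in\mathcal Z_s$ with probability $Q_s(z|x)$. Write $Q(\underline z|\underline x)=\prod_sQ_s(z^s|x^s)$. The fusion center decides by the sign of $w(\underline z)$.

### B. Weighted Kernel

Given base kernels $k_s$ on $\mathcal Z_s$ and weights $\beta^s\ge0$, let

$$k_{\underline\beta}(\underline z,\underline z')=\sum_s\beta^sk_s(z^s,z'^s).$$

The weighted count kernel of [3] is the case in which every $k_s$ is an identity matrix. Every pair is then dominant.

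By the sum rule for kernels [19], the norm of the associated RKHS $\mathcal H_{\underline\beta}$ is given by

$$\|w\|^2_{\mathcal H_{\underline\beta}}=\min\Big\{\sum_{s:\beta^s>0}\frac{\|w_s\|^2}{\beta^s}\ :\ w(\underline z)=\sum_{s:\beta^s>0}w_s(z^s)\Big\}.\tag{2}$$

### C. Problem Formulation With Sensor Selection

Fix $\lambda_1,\lambda_2>0$ and a nonconstant convex loss $\phi:\mathbb R\to[0,\infty)$. A *design* is a triple $(w,\underline\beta,Q)$ with $w\in\mathcal H_{\underline\beta}$. The problem of [3, eq. (4)] is to minimize

$$G(w,\underline\beta,Q)=\sum_{i=1}^N\phi\Big(y_i\sum_{\underline z}w(\underline z)Q(\underline z|\underline x_i)\Big)+\frac{\lambda_1}2\|w\|^2_{\mathcal H_{\underline\beta}}+\lambda_2\sum_s\beta^s.\tag{3}$$

In [3], $w$ is written as $\sum_i\alpha_iy_i\sum_{\underline z}k_{\underline\beta}(\cdot,\underline z)Q(\underline z|\underline x_i)$. Orthogonal projection puts any $w$ in this form without increasing $G$.

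Let $G^*=\inf G$. Let $G_0\ge0$ be the infimum of $\sum_i\phi(y_if(\underline x_i))$ over all real functions $f$.

*Definition 3:* For $0<\epsilon\le1$, a design is *$\epsilon$-optimal* if $G-G^*\le\epsilon(G^*-G_0)$.

An $\epsilon$-optimal design satisfies $G\le(1+\epsilon)G^*$. The *empty design* has $w=0$, $\underline\beta=0$, and value $N\phi(0)$.

## IV. Main Results

### A. Algorithm Design

We describe sensor $s$ by a pair $\pi_s$, two levels $v_s=(u_s,l_s)^T$, and a score $g_s:\mathcal X_s\to\mathbb R$. Let $\mathcal C$ be the polyhedral cone of all $\xi=(g_s,v_s)_{s\le S}$ such that $l_s\le g_s(x)\le u_s$ for all $s$ and $x$. The *width* of sensor $s$ is $r_s=u_s-l_s$. With $\mu=\sqrt{2\lambda_1\lambda_2}$, define

$$f(\underline x)=\sum_sg_s(x^s),\qquad\mathcal L=\sum_i\phi(y_if(\underline x_i)),\qquad F(\underline\pi,\xi)=\mathcal L+\mu\sum_s\|v_s\|_{\pi_s}.\tag{4}$$

To recover a design, write $\pi_s=(z,z')$, let $w_s$ be the least-norm function with $w_s(z)=u_s$ and $w_s(z')=l_s$, and set

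$$w=\sum_sw_s,\qquad\beta^s=\sqrt{\frac{\lambda_1}{2\lambda_2}}\,\|v_s\|_{\pi_s},\qquad Q_s(z|x)=1-Q_s(z'|x)=\frac{g_s(x)-l_s}{r_s}.\tag{5}$$

The last ratio is read as $1/2$ when $r_s=0$.

*Lemma 1:*

a) The minimum of $F$ over all $\underline\pi$ and $\xi\in\mathcal C$ is attained and equals $G^*$. The design (5) satisfies $G\le F(\underline\pi,\xi)$.

b) If all base kernels are balanced, fixing each $\pi_s$ at a dominant pair does not change this minimum.

c) There is an integer $\tau\ge1$, depending only on the base kernels, such that every global minimizer of $F$ satisfies $|l_s|\le\tau r_s$ for all $s$.

The proof is in Appendix A. For balanced kernels, the lemma leaves a convex problem, which Algorithm 1 solves. A single block gives a proximal gradient method, and one block per sensor gives a Gauss-Seidel method. Each subproblem (6) is strongly convex in two scalar variables.

**Algorithm 1: Decentralized Detection for Balanced Kernels**

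> **Input:** Training data, dominant pairs $\pi_s$, and a partition of the sensors into blocks.
>
> **Step 0:** Choose any $\xi^{(0)}\in\mathcal C$.
>
> **Step $n$:** Visit each block once. For a trial step $t$ and every $s$ in the current block, put $\bar g_s=g_s-t\nabla_{g_s}\mathcal L$ and
> $$v_s^+=\arg\min_{u\ge l}\Big\{2t\mu\|v\|_{\pi_s}+\|v-v_s\|_2^2+\sum_x\mathrm{dist}(\bar g_s(x),[l,u])^2\Big\}.\tag{6}$$
> Let $g_s^+$ be $\bar g_s$ clipped to $[l_s^+,u_s^+]$. Accept the first $t\in\{1,\frac12,\frac14,\ldots\}$ for which $F$ decreases by at least $\|\xi^+-\xi\|_2^2/(2t)$.
>
> **Output:** The design (5).

For unbalanced kernels, the pairs must also be chosen. We first allow each sensor to mix its pairs. A *relaxed point* consists of scores $g_s$ and vectors $v_{s,\pi}$ in the cone $\mathcal V=\{v:|l|\le\tau(u-l)\}$, such that the sums $v_s=\sum_\pi v_{s,\pi}$ give a point of $\mathcal C$. Its value and total width are

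$$\bar F=\mathcal L+\mu\sum_{s,\pi}\|v_{s,\pi}\|_\pi,\qquad W=\sum_sr_s.$$

The function $\bar F$ is convex. A sensor is *split* if more than one of its vectors $v_{s,\pi}$ is nonzero.

*Lemma 2:* There is a constant $C_1$, depending only on the base kernels, with the following property. Suppose that a relaxed point has $W>0$ and that every split sensor has width at most $b$. Then, by solving one linear program, it can be rounded to $(\underline\pi,\xi)$ with

$$F(\underline\pi,\xi)\le\bar F+C_1\mu b^2/W.$$

The proof is in Appendix B. Since the error is quadratic in $b$, it suffices to know the pairs of about $1/\sqrt\epsilon$ wide sensors. Guessing these sensors directly would cost $S^{O(1/\sqrt\epsilon)}$. Algorithm 2 instead lets the relaxation rank them.

**Algorithm 2: Decentralized Detection for General Kernels**

> **Input:** Training data, an integer $m\ge1$, and a finite set $\mathcal W$ of powers of two.
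>
> For each $W_0\in\mathcal W$, put $\delta=2W_0/m$ and $\Lambda=2C_1\mu/W_0$, and run Node($\emptyset$).
>
> **Node($J$),** where each sensor $s\in J$ has a prescribed pair $\pi_s$:
>
> - Consider the relaxed points with $W_0\le W\le2W_0$ and with $v_{s,\pi}=0$ for $s\in J$, $\pi\ne\pi_s$. Among them, minimize
> $$\bar F+\Lambda\sum_{s\notin J}(r_s-\delta)_+^2\tag{7}$$
> to within $\mu W_0/(Sm^4)$.
> - Round the solution by Lemma 2 and record the result.
> - List the sensors outside $J$ by decreasing width in that solution. For each nonempty prefix $P$ with $|J|+|P|<m$, and each choice of pairs on $P$, run Node($J\cup P$).
>
> **Output:** The design (5) for the point of least $F$ among $\xi=0$ and the recorded points.

### B. Preliminary on Convex Optimization and Hardness

We use three known results.

*Theorem 1 (Hoffman [20]):* If a finite system of linear equations and inequalities is feasible, then the distance from any point to its solution set is at most a constant times the total constraint violation at that point.

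*Theorem 2 (ellipsoid method [21, Chs. 4 and 6]):* Consider a convex function on a nonempty rational polytope given by linear constraints. Suppose that it can be evaluated to any precision in polynomial time, and that its values and Lipschitz constant have bounds of polynomial bit length. Then a rational point of the polytope with value within $\eta$ of the minimum can be found in time polynomial in the input length and $\log(1/\eta)$.

*Theorem 3 (the quasi-linear PCP of [22] with the linear-size reductions of [23]):* There are a constant $\gamma_0>0$ and a polynomial-time map with the following property. A 3SAT formula of length $\ell$ is mapped to a loopless multigraph with $n\le\ell\,\mathrm{polylog}\,\ell$ edges and an integer $1\le B\le n$. The maximum cut is at least $B$ if the formula is satisfiable, and at most $B-\gamma_0n$ otherwise.

The exponential time hypothesis (ETH) implies that such formulas cannot be decided in time $2^{O(\ell^a)}$ for any $a<1$ [24].

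### C. Convergence of Algorithms

We first show that global convergence requires a change of algorithm.

*Proposition 1:* Let $\phi$ be continuously differentiable, and fix positive step sizes. For every training set, Algorithms 1 and 2 of [3] stop at the empty design from a nonempty, relatively open set of initial points. For the logistic loss, the ratio of its value to $G^*$ can be arbitrarily large.

*Proof:* Those algorithms take projected gradient steps in $(\underline\alpha,\underline\beta,Q)$, either jointly or in this order. At $\underline\alpha=0$ we have $\partial G/\partial\beta^s=\lambda_2$. Since $Q$ ranges over a compact set, there is $\delta>0$ such that $\partial G/\partial\beta^s\ge\lambda_2/2$ whenever $\|\underline\alpha\|,\|\underline\beta\|\le\delta$. At $\underline\beta=0$, the gradients in $\underline\alpha$ and $Q$ vanish.

Start with $\|\underline\alpha\|<\delta/2$ and $\underline\beta$ small enough. One iteration then gives $\underline\beta=0$ and $\|\underline\alpha\|\le\delta$, which is a fixed point.

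For the ratio, take one sensor and two samples with different observations and opposite labels. Lemma 1 gives $G^*\le2\phi(a)+\sqrt2\mu a$ for all $a>0$. Hence $G^*\to0$ as $\mu\to0$, while the empty design has value $2\log2$. □

*Theorem 4:* Let all base kernels be balanced, and let $\phi$ be twice continuously differentiable. For any training set, partition, and initial point, let $(w^{(n)},\underline\beta^{(n)},Q^{(n)})$ be the design after $n$ steps of Algorithm 1.

a) $G(w^{(n)},\underline\beta^{(n)},Q^{(n)})-G^*=O(1/n)$.

b) If $\phi$ is real analytic or $\phi''>0$ everywhere, there is a global minimizer $(w^*,\underline\beta^*,Q^*)$ of (3) such that $w^{(n)}\to w^*$, $\underline\beta^{(n)}\to\underline\beta^*$, and $Q_s^{(n)}\to Q_s^*$ for every sensor with $\beta^{*s}>0$.

c) If $\phi''>0$ everywhere, all errors in a) and b) are $O(\rho^n)$ for some $\rho<1$.

*Outline of the Proof:* We write $F-G^*$ as a sum of nonnegative terms, each of which vanishes on a polyhedron. Theorem 1 then bounds the distance to the set of minimizers by a power of $F-G^*$, and sufficient decrease gives the rates. The details are in Appendix C. □

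*Remark 1:* Part c) covers the logistic and exponential losses, and does not require a unique minimizer. The constants, including $\rho$, depend on the instance and the initial point. The rule of an unselected sensor has no effect on $G$.

### D. Complexity Analysis

In this subsection, the base kernels have rational entries and come from a fixed finite family. Let $I$ be the input length, with the alphabets and samples listed explicitly and with rational $\lambda_1,\lambda_2$ written in binary.

*Theorem 5:* Let $\phi$ be the hinge, logistic, or exponential loss.

a) If all base kernels are balanced, an $\epsilon$-optimal design can be computed in time $\mathrm{poly}(I,\log(1/\epsilon))$.

b) For arbitrary base kernels, Algorithm 2 with suitable $m=O(1/\sqrt\epsilon)$ and $\mathcal W$ computes an $\epsilon$-optimal design in time $2^{O(1/\sqrt\epsilon)}\,\mathrm{poly}(I)$.

*Outline of the Proof:* Part a) follows from Lemma 1 and Theorem 2. For b), fix a minimizer. At each node consistent with it, either the rounded solution is already accurate, or some prefix has average width above $\delta$ in that minimizer. Such prefixes contain fewer than $m$ sensors in total. The details are in Appendix D. □

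*Theorem 6:* Let $\phi$ be the logistic or exponential loss, let $\lambda_1=1$ and $\lambda_2=1/2$, and let all sensors use one fixed unbalanced base kernel $k$.

a) Unless P = NP, no algorithm finds a design with $G\le(1+\epsilon)G^*$ in time $\mathrm{poly}(I,1/\epsilon)$.

b) Under ETH, no algorithm finds an $\epsilon$-optimal design in time $2^{O(\epsilon^{-\kappa})}\,\mathrm{poly}(I)$ with $\kappa<1/4$.

c) If $k$ has a simple corner, b) holds for every $\kappa<1/2$. This includes every unbalanced kernel on two messages.

*Outline of the Proof:* At a corner, the penalty meets a linear lower bound along finitely many rays. We construct data for which the sensor widths encode a fractional cut of a graph. All sensors can then lie near these rays only if the graph has a large cut. The details are in Appendix E. □

## V. Examples

A base kernel with constant diagonal is balanced, because a pair minimizing $k(z,z')$ is dominant. Theorem 4 therefore covers count, Gaussian, and Laplacian base kernels on alphabets of any size. A kernel on $\{0,1\}$ is balanced exactly when $k(0,0)=k(1,1)$.

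Unbalanced kernels arise from noisy links. Suppose that each bit crosses a channel $P(o|z)$ with fixed rational crossover probabilities $a,b\in[0,1/2)$, and that the fusion center applies the count kernel to the received bits. Averaging over the channel inside the loss gives (3) with

$$k(z,z')=\sum_oP(o|z)P(o|z').$$

The diagonal entries are $a^2+(1-a)^2$ and $b^2+(1-b)^2$. Thus Theorems 4 and 5a) apply when $a=b$. Whenever $a\ne b$, the matching bounds of Theorems 5b) and 6c) apply.

## VI. Conclusion

For the problem of [3], we strengthened convergence to a critical point to convergence to a global minimizer, obtained rates, and gave a polynomial-time solution for the hinge loss. For general base kernels, we located the boundary of tractability and gave an approximation scheme whose exponent is optimal under ETH.

The results concern the objective (3), in which the average over messages lies inside the loss. They do not cover singular or nonadditive kernels. Lower bounds for the hinge loss, and the exact exponent for unbalanced kernels without a simple corner, are not settled here.

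## Appendix A: Proof of Lemma 1

*Part a).* Given a design, take a decomposition attaining (2), with $w_s=0$ when $\beta^s=0$. Put $g_s(x)=\sum_zw_s(z)Q_s(z|x)$, $u_s=\max w_s$, and $l_s=\min w_s$. Let $\pi_s$ consist of two distinct messages attaining these values.

Then $\xi\in\mathcal C$, the loss terms of $G$ and $F$ agree, and $\|v_s\|_{\pi_s}\le\|w_s\|$. For $\beta^s>0$,

$$\frac{\lambda_1\|w_s\|^2}{2\beta^s}+\lambda_2\beta^s\ge\mu\|w_s\|.\tag{8}$$

Hence $F\le G$. Conversely, the design (5) reproduces every $g_s$ and gives equality in (8), so $G\le F$ by (2). The minimum exists because there are finitely many $\underline\pi$, and $F(\underline\pi,\cdot)$ is continuous and coercive on $\mathcal C$.

*Part b).* Fix $v$, a pair $\pi$, and a dominant pair $\pi^*$. The set

$$\mathcal B=\{(u'-a,\,l'+b):\|v'\|_{\pi^*}\le\|v\|_\pi,\ a,b\ge0\}$$

is closed and convex. A linear functional with coefficients $(p,-q)$ is bounded above on $\mathcal B$ only if $p,q\ge0$. By (1), its supremum is then

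$$\|v\|_\pi\sqrt{h_{\pi^*}(p,q)}\ge\|v\|_\pi\sqrt{h_\pi(p,q)}\ge pu-ql.$$

No functional separates $v$ from $\mathcal B$, so $v\in\mathcal B$. Thus $(\pi,v)$ can be replaced by some $(\pi^*,v')$ with $[l,u]\subseteq[l',u']$, at no greater cost.

*Part c).* Let $z$ maximize $D=k(z,z)$, and take $z'\ne z$. Strict positive definiteness gives $k(z,z')<D$.

It also gives $\|(1,1)\|_\pi>D^{-1/2}$ for every $\pi$. Indeed, a function of norm at most $D^{-1/2}$ that equals $1$ at two messages would give equality in the Cauchy-Schwarz inequality at both. It would then be parallel to two different columns of $k$, which is impossible.

For $\sigma>1$ close to $1$, the vector $v^0=\sigma(1,k(z,z')/D)$ therefore satisfies

$$l^0<1<u^0,\qquad\|v^0\|_{(z,z')}=\sigma D^{-1/2}<\min_\pi\|(1,1)\|_\pi.$$

Hence any $(\pi,v)$ with $v$ near $(1,1)$ can be replaced by $((z,z'),v^0)$, keeping the score and strictly lowering $F$. The reflection $(u,l)\mapsto(-l,-u)$, with the pair reversed, gives the same conclusion near $(-1,-1)$. Both conclusions are invariant under positive scaling.

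If $|l|>\tau(u-l)$, then $v/|l|$ lies within $1/\tau$ of $\pm(1,1)$. So any large enough $\tau$ works. □

## Appendix B: Proof of Lemma 2

Here $C$ denotes constants depending only on the base kernels. On $\mathcal V$, every norm $\|v\|_\pi$ is comparable to $u-l$. Sensors of zero width have all variables equal to zero, and we ignore them.

Let $r_{s,\pi}$ be the width of $v_{s,\pi}$. When $r_{s,\pi}>0$, put $\tilde v_{s,\pi}=(r_s/r_{s,\pi})v_{s,\pi}$. This vector has width $r_s$, and its lower level satisfies $|\tilde l_{s,\pi}|\le\tau r_s$. Over these indices, solve

$$\min_{\omega\ge0}\sum_{s,\pi}\omega_{s,\pi}\|\tilde v_{s,\pi}\|_\pi\quad\text{subject to}\quad\sum_\pi\omega_{s,\pi}=1\ \ \forall s,\qquad\sum_{s,\pi}\omega_{s,\pi}\tilde l_{s,\pi}=\sum_sl_s.$$

The choice $\omega_{s,\pi}=r_{s,\pi}/r_s$ is feasible and has value $\sum_{s,\pi}\|v_{s,\pi}\|_\pi$. There is one more equation than there are sensors. Hence, at an optimal vertex, at most one sensor $j$ has more than one positive entry. Such a sensor is split, so $r_j\le b$.

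Draw $\pi_s$ from $\omega_{s,\cdot}$, so that only $\pi_j$ is random. Write $\tilde v_s=\tilde v_{s,\pi_s}$ and $\Delta=\sum_s(l_s-\tilde l_s)$. Then $\mathbb E\Delta=0$ and $|\Delta|\le2\tau r_j$. For any shifts with $\sum_s\sigma_s=\Delta$, the point

$$v_s'=\tilde v_s+\sigma_s(1,1)^T,\qquad g_s'=g_s-l_s+\tilde l_s+\sigma_s$$

lies in $\mathcal C$ and leaves $f$ unchanged. It remains to bound the increase in the sum of norms caused by the shifts.

If there is no sensor $j$, then $\Delta=0$ and no shift is needed. If $r_j\ge W/2$, put the whole shift on $j$. The increase is at most $Cr_j\le2Cr_j^2/W$.

Otherwise, put $\sigma_j=0$ and $\sigma_s=\Delta r_s/(W-r_j)$ for $s\ne j$. Every Euclidean norm satisfies

$$\|v+e\|\le\|v\|+\frac{\langle v,e\rangle}{\|v\|}+\frac{\|e\|^2}{2\|v\|}\qquad(v\ne0).$$

The linear terms have mean zero, because $\tilde v_s$ is deterministic for $s\ne j$. The quadratic terms sum to at most $C\Delta^2/(W-r_j)\le8C\tau^2r_j^2/W$. The claimed bound thus holds in expectation, and hence for the best choice of $\pi_j$. □

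## Appendix C: Proof of Theorem 4

Fix the dominant pairs, and extend $F$ by $+\infty$ outside $\mathcal C$. Let $\Xi$ be its set of minimizers, and let $\mathcal D=\{F\le F(\xi^{(0)})\}$, which is compact. In this appendix, $c,C>0$ may depend on the instance and on $\xi^{(0)}$.

*Growth of the Objective:* Under the hypothesis of b), we claim that for some finite $\gamma\ge2$,

$$\mathrm{dist}(\xi,\Xi)\le C\,(F(\xi)-G^*)^{1/\gamma}\quad\text{on }\mathcal D,\tag{9}$$

with $\gamma=2$ if $\phi''>0$.

Fix $\xi^*\in\Xi$, and write $m_i=y_if(\underline x_i)$. By first-order optimality, there are vectors $a_s$ with $\|a_s\|_{\pi_s}\le1$ and $\langle a_s,v_s^*\rangle_{\pi_s}=\|v_s^*\|_{\pi_s}$ such that the affine function

$$A(\xi)=\sum_i\phi'(m_i^*)(m_i-m_i^*)+\mu\sum_s\langle a_s,v_s-v_s^*\rangle_{\pi_s}$$

is nonnegative on $\mathcal C$. Put $B_i=\phi(m_i)-\phi(m_i^*)-\phi'(m_i^*)(m_i-m_i^*)$. Then

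$$F(\xi)-G^*=A(\xi)+\sum_iB_i+\mu\sum_s\big(\|v_s\|_{\pi_s}-\langle a_s,v_s\rangle_{\pi_s}\big),\tag{10}$$

and every term is nonnegative.

If $\phi''>0$, then $B_i\ge c|m_i-m_i^*|^2$ on $\mathcal D$. Suppose instead that $\phi$ is analytic. Being nonnegative and nonconstant, it is not affine. So the convex analytic function $B_i$ vanishes only at $m_i^*$, and to finite order. Hence $B_i\ge c|m_i-m_i^*|^\gamma$ on $\mathcal D$ for a common $\gamma\ge2$.

Let $R_s$ be the ray spanned by $a_s$ if $\|a_s\|_{\pi_s}=1$, and let $R_s=\{0\}$ otherwise. For a unit vector $a$,

$$2\|v\|\,(\|v\|-\langle a,v\rangle)=\big\|v-\|v\|a\big\|^2.\tag{11}$$

For $\|a\|<1$, we have $\|v\|-\langle a,v\rangle\ge(1-\|a\|)\|v\|$. In both cases, the $s$th norm term in (10) is at least $c\,\mathrm{dist}(v_s,R_s)^2$ on $\mathcal D$.

The polyhedron

$$\{\xi\in\mathcal C:\ A(\xi)=0,\ \ m_i=m_i^*\ \forall i,\ \ v_s\in R_s\ \forall s\}$$

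contains $\xi^*$, and it lies in $\Xi$ by (10). A point $\xi\in\mathcal D$ violates its constraints by at most $C(F(\xi)-G^*)^{1/\gamma}$. Theorem 1 gives (9).

*Sufficient Decrease:* Write $F=\mathcal L+\sum_sP_s(g_s,v_s)$, where $P_s$ is the norm penalty plus the indicator of the constraints of sensor $s$. Minimizing first over the scores shows that the update of Algorithm 1 is the proximal gradient step. For each updated sensor,

$$(\xi_s-\xi_s^+)/t-\nabla_s\mathcal L(\xi)\in\partial P_s(\xi_s^+).\tag{12}$$

Proximal maps are nonexpansive, so $\mathcal D$ and all trial points generated from it lie in a fixed ball. Let $L>0$ be a Lipschitz constant of $\nabla\mathcal L$ on that ball. Then (12) gives

$$F(\xi^+)\le F(\xi)-(1/t-L/2)\|\xi^+-\xi\|_2^2.$$

Thus the line search terminates with $t\ge\min\{1,1/(2L)\}$, and all iterates stay in $\mathcal D$.

Put $e_n=F(\xi^{(n)})-G^*$ and $\Delta_n=\|\xi^{(n+1)}-\xi^{(n)}\|_2$. By (12) and the Lipschitz bound, $F$ has a subgradient of norm at most $C\Delta_n$ at $\xi^{(n+1)}$. The acceptance test and convexity therefore give

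$$e_n-e_{n+1}\ge\Delta_n^2/2,\qquad e_{n+1}\le C\Delta_n\,\mathrm{dist}(\xi^{(n+1)},\Xi).\tag{13}$$

*Rates:* If some $e_n=0$, the sequence is constant from then on. Otherwise, (13) gives

$$e_{n+1}^{1+a}\le C(e_n-e_{n+1}).$$

This holds with $a=1$ because $\mathcal D$ is bounded, and with $a=1-2/\gamma$ under (9).

If $a=0$, then $e_n$ and $\Delta_n$ decay geometrically.

If $a>0$, then $e_{n+1}^{-a}-e_n^{-a}\ge c$. Indeed, when $e_{n+1}\ge e_n/2$, the left side is at least $ae_n^{-1-a}(e_n-e_{n+1})\ge c$. Otherwise it is at least $(2^a-1)e_0^{-a}$. Hence $e_n=O(n^{-1/a})$, and Lemma 1a) proves a).

For $0<a<1$, the bounds $\sum_{n=M}^{2M-1}\Delta_n\le\sqrt{2Me_M}$ are summable over $M=1,2,4,\ldots$. So $\xi^{(n)}$ converges to a point of $\Xi$ in case b), and does so geometrically in case c).

In (5), $w$ and $\underline\beta$ are Lipschitz functions of $\xi$. If $\beta^{*s}>0$ at the limit, then $r_s^*>0$ by Lemma 1c), so $Q_s$ is Lipschitz near the limit as well. This proves b) and c). □

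## Appendix D: Proof of Theorem 5

Here $c,C>0$ depend only on the kernel family. Fix a global minimizer $(\underline\pi^*,\xi^*)$ of $F$, with widths $r_s^*$ and total width $W^*$.

*Range of the Total Width:* If every observation vector occurs equally often with both labels, the empty design is optimal by convexity. Assume otherwise.

The three losses satisfy $\phi(0)\le1$, $-1\le\phi'(0)\le-1/2$, and $\phi(t)\le\phi(0)+\phi'(0)t+2t^2$ for $|t|\le1$. Taking $f=\pm1/(8N)$ at one vector with unequal label counts, and $f=0$ elsewhere, gives

$$\Gamma:=N\phi(0)-G_0\ge1/(32N).$$

By Lemma 1c), $|f^*|\le(\tau+1)W^*$. Convexity of $\phi$ and the form of the penalty then give

$$G^*\ge N\phi(0)-(\tau+1)NW^*,\qquad G^*-G_0\ge c\mu W^*.\tag{14}$$

If $(\tau+1)NW^*\le\epsilon\Gamma/2$, the first inequality shows that the empty design is $\epsilon$-optimal. In all other cases,

$$c\epsilon/N^2\le W^*\le CN/\mu.$$

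Choose $\mathcal W$ so that the intervals $[W_0,2W_0]$ cover this range. Then $|\mathcal W|=O(I+\log(1/\epsilon))$.

*Numerical Precision:* The inequalities (14) also give $G^*-G_0\ge c\min\{1,\mu\}/N^2$. It is therefore enough to compute norms, losses, and weights to $\mathrm{poly}(I,\log(1/\epsilon))$ bits. The constraints of all our programs are rational and are satisfied exactly.

For the exponential loss, we continue $\phi$ along its tangent to the left of $-N$. This changes neither the set of points of value at most $N+1$ nor their values, because $e^N>N+1$. It also makes Theorem 2 applicable.

*Part a).* Fix dominant pairs, and apply Theorem 2 to $F$ on $\mathcal C\cap\{|u_s|,|l_s|\le CN/\mu\}$, with the bound rounded up to an integer.

*Part b).* Let $L_z=\max_s|\mathcal Z_s|$. A node is determined by its sequence of prefix lengths and by its prescribed pairs. For each $W_0$, there are thus at most

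$$\sum_{a<m}2^aL_z^{2a}\le(2L_z^2)^m$$

nodes. Each takes polynomial time by Theorem 2 and Lemma 2.

Take $W_0$ with $W_0\le W^*\le2W_0=m\delta$. Call a node *good* if its pairs agree with $\underline\pi^*$ and $\sum_{s\in J}r_s^*\ge\delta|J|$. The root is good. Choose a good node with $|J|$ maximal. Every prefix $P$ at this node satisfies

$$\sum_{s\in P}(r_s^*-\delta)\le0.\tag{15}$$

Otherwise we would have $\delta(|J|+|P|)<W^*\le m\delta$, and the node would have a good child.

Let the computed solution at this node have relaxed value $\hat F$ and widths $\hat r_s$. For $s\notin J$, put $e_s=(\hat r_s-\delta)_+$ and $d_s=r_s^*-\delta$. The numbers $e_s$ are nonnegative and nonincreasing along the list. Summation by parts and (15) give $\langle e,d\rangle\le0$. Also $\|d\|_2^2\le4SW_0^2$.

By Lemma 1c), the minimizer is a feasible relaxed point at this node, with relaxed value $G^*$. Move a fraction $t=1/(Sm^2)$ of the way from the computed solution toward it. At the new point, the sum in (7) is at most

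$$\|(1-t)e+td\|_2^2\le(1-t)\|e\|_2^2+4t^2SW_0^2.$$

Since (7) was minimized to within $t\mu W_0/m^2$, convexity of $\bar F$ gives

$$\hat F+\Lambda\|e\|_2^2\le(1-t)(\hat F+\Lambda\|e\|_2^2)+tG^*+4\Lambda t^2SW_0^2+\frac{t\mu W_0}{m^2}.$$

Rearranging and dividing by $t$,

$$\hat F+\Lambda\|e\|_2^2\le G^*+(8C_1+1)\frac{\mu W_0}{m^2}.\tag{16}$$

Every split sensor lies outside $J$ and has width at most $\delta+\|e\|_2$. By Lemma 2, rounding adds at most

$$\frac{2C_1\mu(\delta^2+\|e\|_2^2)}{W_0}=\frac{8C_1\mu W_0}{m^2}+\Lambda\|e\|_2^2.$$

With (16) and (14), the recorded point satisfies

$$F-G^*\le(16C_1+1)\frac{\mu W_0}{m^2}\le\frac{C}{m^2}(G^*-G_0).$$

Taking $m=\lceil\sqrt{2C/\epsilon}\,\rceil$ leaves half of the allowed error for numerical precision. □

## Appendix E: Proof of Theorem 6

Here $\mu=1$. The constants $c,C$ and those in $O(\cdot)$ depend only on $k$ and $\phi$.

*Geometry at a Corner:* Since $k$ is unbalanced, the upper envelope of the quadratics $h_\pi(\cdot,1)$ on $(0,\infty)$ is not a single quadratic. At some point it switches from one quadratic to another. Their difference changes sign there and has degree at most two, so the root is simple. The two gradients differ, and the point is a corner. With two messages there are only two pairs, so this corner is simple.

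Fix a corner $(p,q)$, simple if possible, and scale it so that $\max_\pi h_\pi(p,q)=1$. For each maximizing pair $\pi=(z,z')$, put $v^\pi=(u^\pi,l^\pi)^T=K_\pi(p,-q)^T$. Then $\|v^\pi\|_\pi=1$ and $\langle v^\pi,v\rangle_\pi=pu-ql$.

The functions $a=pk(\cdot,z)-qk(\cdot,z')$ and $b=pk(\cdot,z')-qk(\cdot,z)$ are distinct, and $\|a\|=1\ge\|b\|$. Hence

$$(p+q)(u^\pi-l^\pi)=\langle a,a-b\rangle>0.$$

Let $T$ be the set of ratios $l^\pi/(u^\pi-l^\pi)$ over the maximizing pairs. All $v^\pi$ lie on the line $pu-ql=1$, so different vectors give different ratios. Thus $t_+=\max T$ exceeds $t_-=\min T$.

For any pair $\pi$, put $D_\pi(v)=\|v\|_\pi-(pu-ql)$ and $r=u-l$. We have:

i) $D_\pi(v)\ge0$.

ii) If $r\ge0$ and $l=tr$ with $t\in T$, then $D_\pi(v)=0$ for some $\pi$.

iii) For all $\pi$ and $v$, some $t\in T$ satisfies $(l-tr)^2\le C\|v\|_\pi D_\pi(v)$.

Statement i) follows from (1). In ii), $v$ is a nonnegative multiple of some $v^\pi$. For a maximizing pair, iii) follows from (11), since the corresponding functional $l-tr$ vanishes at $v^\pi$. For any other pair, (1) gives $D_\pi(v)\ge c\|v\|_\pi$, which also implies iii).

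Put $d=0$ if the corner is simple, and $d=1$ otherwise. We also need:

iv) Two unequal sums of $2n$ elements of $T$ differ by at least $cn^{-d}$.

For a simple corner, the difference is an integer multiple of $t_+-t_-$. In general, $p/q$ is a root of a nonzero rational polynomial of degree at most two, and $T\subset\mathbb Q(p/q)$. So a fixed integer multiple of the difference is a nonzero algebraic integer of degree at most two, whose conjugates are $O(n)$. Its field norm has absolute value at least $1$, which proves iv).

*Construction:* Take a graph from Theorem 3 with $n$ edges and threshold $B$, and delete its isolated vertices. Let $V$ be its vertex set and $\mathrm{mc}$ its maximum cut size. For rational constants $c_1,c_2\in(0,1)$ chosen below, set

$$\eta=c_1n^{-2-d},\qquad\gamma=c_2\eta^2n^2,$$

$$\theta=t_++t_-+(t_+-t_-)\eta B+2\eta t_+,\qquad R=(p-q)\theta+p(2+2\eta).$$

Both $\theta$ and $R$ are $O(1)$.

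Each edge gives two opposite arcs, and each arc has a sensor with observation alphabet $\{0,1\}$. Two further sensors $A,A'$ have as their alphabet the disjoint union of $\{0,1\}$ and $V$. We assign targets to the following $O(n)$ distinct observation vectors. Sensors that are not mentioned observe $0$.

| Observation vector | Target |
|---|---|
| All sensors observe $0$ | $\theta$ |
| Exactly one of $A,A'$ observes $1$ | $\theta+\eta$ |
| Both $A$ and $A'$ observe the vertex $a$ | $\theta+\eta$ |
| Arc $(a,b)$ observes $1$, $A$ observes $b$, $A'$ observes $a$ | $\theta+\eta+1/n$ |

A vector with target $\vartheta$ receives $M$ negative samples. Its number of positive samples is an integer within $1$ of $Me^{\vartheta}$ for the logistic loss, or of $Me^{2\vartheta}$ for the exponential loss.

The total loss at this vector is a convex function of $f$, minimized at some $\vartheta'=\vartheta+O(1/M)$. Its second derivative lies between $cM$ and $CM$ within distance $1$ of $\vartheta'$. Its excess over its minimum is therefore $O(1/M)$ at $f=\vartheta$, and at least $cM\min\{1,(f-\vartheta')^2\}$ everywhere. The sum of these minima is $G_0$.

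We can thus choose $M=O((n/\gamma)^2)$ such that:

- meeting all targets exactly gives $\mathcal L-G_0\le\gamma/4$;
- if $\mathcal L-G_0\le R+1$, every target is met to within $\gamma/n$.

The instance has size polynomial in $n$ and is built in polynomial time.

Write $\Delta_s=g_s(1)-g_s(0)$ and $\zeta_a=g_A(a)-g_A(0)$. Meeting all targets is equivalent to

$$\begin{gathered}\sum_sg_s(0)=\theta,\qquad\Delta_A=\Delta_{A'}=\eta,\\ g_{A'}(a)-g_{A'}(0)=\eta-\zeta_a,\qquad\Delta_{(a,b)}=\frac1n+\zeta_a-\zeta_b.\end{gathered}\tag{17}$$

These equations imply $\sum_s\Delta_s=2+2\eta$ and $\sum_s(pg_s(1)-qg_s(0))=R$.

*A Large Cut Gives a Small Objective:* Suppose that $\mathrm{mc}\ge B$. Put $\zeta_a=\eta B/\mathrm{mc}$ on one side of a maximum cut and $\zeta_a=0$ on the other. Then $\zeta_a\in[0,\eta]$ and $\sum_{\text{edges}}|\zeta_a-\zeta_b|=\eta B$. Define $\Delta_s>0$ by (17).

For each edge, give $t_s=t_+$ to an arc with the larger $\Delta_s$, and $t_s=t_-$ to the other arc. Give $t_s=t_+$ to $A$ and $A'$. Set

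$$l_s=g_s(0)=t_s\Delta_s,\qquad u_s=g_s(1)=l_s+\Delta_s.$$

Then $\sum_sl_s=\theta$. The scores $g_A(a)=l_A+\zeta_a$ and $g_{A'}(a)=l_{A'}+\eta-\zeta_a$ lie in their intervals, and (17) holds. By ii), suitable pairs make the penalty equal to $R$. Therefore

$$G^*-G_0\le R+\gamma/4.\tag{18}$$

*A Small Objective Gives a Large Cut:* Suppose that $F(\underline\pi,\xi)-G_0\le R+\gamma$. Then each equation in (17) holds to within $O(\gamma/n)$, and $\sum_s\|v_s\|_{\pi_s}\le R+\gamma$. Subtracting $\sum_s(pg_s(1)-qg_s(0))=R+O(\gamma)$ gives

$$\sum_s\big[D_{\pi_s}(v_s)+p(u_s-g_s(1))+q(g_s(0)-l_s)\big]=O(\gamma).$$

All terms are nonnegative. Hence $\sum_sl_s=\theta+O(\gamma)$ and $\sum_s|r_s-\Delta_s|=O(\gamma)$. By iii) and the Cauchy-Schwarz inequality, there are $t_s\in T$ with $\sum_s|l_s-t_sr_s|=O(\sqrt\gamma)$. Consequently,

$$\theta=\frac1n\sum_{\text{arcs}}t_s+\sum_{\text{arcs }(a,b)}t_{(a,b)}(\zeta_a-\zeta_b)+\eta(t_A+t_{A'})+O(\sqrt\gamma).\tag{19}$$

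All $\zeta_a$ lie in an interval of length $r_A=\eta+O(\gamma)$. Cutting this interval at a uniformly random threshold shows that $\sum_{\text{edges}}|\zeta_a-\zeta_b|\le r_A\,\mathrm{mc}$. Pairing opposite arcs and using $n\gamma\le\sqrt\gamma$, we find that the second sum in (19) has absolute value at most

$$(t_+-t_-)\eta\,\mathrm{mc}+O(\sqrt\gamma).\tag{20}$$

Substituting the definition of $\theta$ into (19) now gives

$$\Big|\sum_{\text{arcs}}t_s-n(t_++t_-)\Big|=O(\eta n^2)=O(c_1n^{-d}).$$

The implied constants do not depend on $c_1$ or $c_2$. For small $c_1$, property iv) forces the left side to be zero. Since $t_A,t_{A'}\le t_+$, (19) and (20) then yield

$$(t_+-t_-)\,\eta\,(B-\mathrm{mc})\le C\sqrt\gamma=C\sqrt{c_2}\,\eta n.$$

For small $c_2$, this gives $\mathrm{mc}>B-\gamma_0n$.

*Completion of the Proof:* A satisfiable formula gives (18). By Lemma 1 and the preceding step, an unsatisfiable formula gives $G^*-G_0>R+\gamma$. The numbers $G_0$ and $R$, and the value of a given design, can be computed to within $\gamma/100$ in polynomial time. So the formula is decided by any algorithm that returns a design with $G-G_0\le R+\gamma/2$ in the satisfiable case.

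Since $G^*\le N$, a design with $G\le(1+\gamma/(4N))G^*$ has this property. Both $N$ and $1/\gamma$ are polynomial in $n$, which proves a).

An $\epsilon$-optimal design also has this property when $\epsilon=\gamma/(4(R+1))=\Theta(n^{-2-2d})$. An algorithm with running time $2^{O(\epsilon^{-\kappa})}\mathrm{poly}(I)$ would therefore decide the formula in time $2^{O(n^{(2+2d)\kappa})}\mathrm{poly}(n)$. By Theorem 3, this contradicts ETH when $\kappa<1/(2+2d)$, which proves b) and c). □
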